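\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{center}
{\Large\bf The Joint Distribution of All Consecutive Patterns\\[6pt]
of Length Three and Boole's Map}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
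We give an explicit generating function for the joint distribution of all six consecutive patterns of length three in permutations, refined by the directions of the first and last steps. It extends the theorem of Fu and Li, which separates peaks of pattern 132 from peaks of pattern 231 but does not separate valleys of pattern 213 from valleys of pattern 312. Their parabolic cylinder functions give way to a series of exponentials indexed by the iterated preimages of $0$ under Boole's map $\lambda\mapsto\lambda-1/\lambda$. From this series we deduce that the generating function is differentially transcendental on an explicit region of weights. It follows that the joint distribution of a set of patterns of length three has a differentially algebraic generating function if and only if the set contains no peak pattern or no valley pattern. In all other cases no context-free grammar generates the distribution. Specializations include permutations avoiding 213 and 231, and peaks and valleys of each pattern over alternating permutations.

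\section{Introduction}

The subject of this paper is the enumeration of permutations when peaks and valleys are both classified by their patterns. We find the generating function, and we show that it lies outside the class of functions that suffices when only one of the two is classified.

Let $\Sym_n$ be the set of permutations of $[n]=\{1,\dots,n\}$. For $\pi=\pi_1\cdots\pi_n\in\Sym_n$ and $\sigma\in\Sym_3$, let $\nu_\sigma(\pi)$ be the number of factors $\pi_i\pi_{i+1}\pi_{i+2}$ in the same relative order as $\sigma$. We call $132,231$ the peak patterns and $213,312$ the valley patterns. For example, $425163$ has two valleys of pattern $213$ and one peak of each pattern.

Carlitz and Scoville \cite{CS} counted permutations by peaks, valleys, double rises and double descents. They also studied the two kinds of peaks, as rising and falling maxima; see \cite[\S4.1]{Eli}. For a single peak pattern the answer is as follows.

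\begin{thm}[\bf Elizalde--Noy \cite{EN1}]
We have
\[
\sum_{n\ge0}\sum_{\pi\in\Sym_n}x^{\nu_{132}(\pi)}\frac{t^n}{n!}
=\Big(1-\int_0^te^{(x-1)s^2/2}\,ds\Big)^{-1}.
\]
\end{thm}

Fu and Li \cite{FL} treated both peak patterns and the monotone patterns at once, by means of a context-free grammar in the sense of Chen \cite{Chen}. Let $ep_1(\pi)$ and $ep_2(\pi)$ be the numbers of factors of pattern $132$ and $231$ in the word $0\pi_1\cdots\pi_n$. These factors are the exterior peaks of $\pi$. Put
\begin{equation}\label{defP}
P_n(a,b)=z\sum_{\pi\in\Sym_n}(xv)^{ep_1}(zu)^{ep_2}\,y^{\nu_{321}}\,
w^{\,n-2ep_1-2ep_2-\nu_{321}}\,a^{\nu_{213}}\,b^{\nu_{312}},
\end{equation}
where all statistics are evaluated at $\pi$. The polynomial $P_n(x,y,z,w,u,v)$ of \cite{FL} is $P_n(1,1)$. Write $D_\nu$ for the parabolic cylinder function.

\begin{thm}[\bf Fu--Li {\cite[Theorem 1.5]{FL}}]\label{FLthm}
Let $\delta=\sqrt{xv-zu}$ and $\zeta=\delta t+(w-y)/\delta$. Then
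\[
\sum_{n\ge0}P_n(1,1)\frac{t^n}{n!}=\frac{z\,e^{(w-y)t/2+\delta^2t^2/4}}{\Omega(t)},
\]
where $\Omega$ is the linear combination of $D_{(zu-yw)/\delta^2}(\zeta)$ and $D_{(yw-xv)/\delta^2}(i\zeta)$ determined by $\Omega(0)=1$ and $\Omega'(0)=-(y+w)/2$.
\end{thm}

Less is known when a peak pattern and a valley pattern are singled out together. Kitaev \cite{Kit} and Kitaev and Mansour \cite{KM} enumerated many avoidance classes. For the classes $\{213,231\}$ and $\{132,213\}$, up to symmetry, Aldred, Atkinson and McCaughan \cite{AAM} gave recurrences. Baxter, Nakamura and Zeilberger \cite{BNZ} gave functional equations with catalytic variables, from which the full distribution can be computed term by term. Ehrenborg, Kitaev and Perry \cite{EKP} obtained asymptotics from an integral operator. Kleiner \cite{Kle} recently used its weighted form to prove joint Gaussian limit laws, and derived one-dimensional characteristic equations for the two classes just named. To our knowledge, no explicit generating function for the full distribution has been given.

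Attach a complex weight $c_\sigma$ to each $\sigma\in\Sym_3$, and let $\wt(\pi)=\prod_\sigma c_\sigma^{\nu_\sigma(\pi)}$. A step $\pi_k\pi_{k+1}$ has type $1$ if it is an ascent and type $2$ if it is a descent. For $n\ge2$, let $F_n$ be the $2\times2$ matrix whose $(i,j)$ entry is the total weight of the permutations in $\Sym_n$ with last step of type $i$ and first step of type $j$. Define
\[
F(t)=\sum_{n\ge2}F_n\frac{t^n}{n!}
=I\,\frac{t^2}{2}+\begin{pmatrix}c_{123}&c_{213}+c_{312}\\ c_{132}+c_{231}&c_{321}\end{pmatrix}\frac{t^3}{6}+\cdots .
\]
Set $\alpha=c_{213}-c_{312}$, $\beta=c_{231}-c_{132}$ and
\[
A=\begin{pmatrix}c_{123}&c_{312}\\ c_{132}&c_{321}\end{pmatrix},\qquad
B=\begin{pmatrix}c_{123}&c_{213}\\ c_{231}&c_{321}\end{pmatrix},\qquad
C=B-A=\begin{pmatrix}0&\alpha\\ \beta&0\end{pmatrix}.
\]
Suppose that $\alpha\beta\ne0$. A \emph{path} of length $m$ is a sequence $(\lambda_1,\dots,\lambda_m)$ such that, with $\lambda_0=0$,
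\begin{equation}\label{step}
\lambda_j-\frac{\alpha\beta}{\lambda_j}=\lambda_{j-1},
\qquad\text{that is,}\qquad
\lambda_j=\frac{\lambda_{j-1}\pm\sqrt{\lambda_{j-1}^2+4\alpha\beta}}{2}.
\end{equation}
In a \emph{lazy path}, each $j$ satisfies either \eqref{step} or $\lambda_j=\lambda_{j-1}$. Let $\Lambda_m$ be the set of the $2^m$ paths of length $m$, and $\Lambda_m^*$ the set of the $3^m$ lazy paths. The numbers $\lambda_j/\sqrt{\alpha\beta}$ are iterated preimages of $0$ under Boole's map, so they are real. Hence we may define, at the entries of a path,
\[
S(\lambda)=\frac{\lambda}{\lambda^2+\alpha\beta}
\begin{pmatrix}\lambda e^{-\alpha\beta t/\lambda}&-\alpha e^{-\alpha\beta t/\lambda}\\ \beta&\lambda\end{pmatrix},
\qquad E(\lambda)=\frac{e^{\lambda t}-1}{\lambda}.
\]
We also put $E(0)=t$. Here is our main theorem.

\begin{thm}\label{main}
Let $\alpha\beta\ne0$.

{\rm(i)} We have
\begin{equation}\label{main1}
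F(t)=\sum_{m\ge1}\ \sum_{\Lambda_m^*}E(\lambda_m)\,K_mAK_{m-1}A\cdots AK_1,
\end{equation}
where $K_j=-C^{-1}$ if $\lambda_j=\lambda_{j-1}$, and $K_j=C^{-1}S(\lambda_j)$ otherwise. The $m$-th term is divisible by $t^{m+1}$, and its Taylor coefficients are polynomials in the six weights. Thus \eqref{main1} extends to $\alpha\beta=0$ by continuity.

{\rm(ii)} If $B$ is invertible and $M=AB^{-1}$ has spectral radius less than $1$, then
\begin{equation}\label{main2}
F(t)=-tB^{-1}+\sum_{m\ge1}B^{-1}\Phi_m(t)(I-M),
\end{equation}
where the series converges coefficientwise and
\[
\Phi_m(t)=\sum_{\Lambda_m}E(\lambda_m)\,S(\lambda_m)MS(\lambda_{m-1})M\cdots MS(\lambda_1).
\]
\end{thm}

For the weights $(c_{123},c_{321},c_{132},c_{231},c_{213},c_{312})=(w,y,xv,zu,a,b)$ we shall see that
\begin{equation}\label{PF}
\sum_{n\ge0}P_n(a,b)\frac{t^n}{n!}=z\Big(1+wt+(w,1)\,F(t)\,(w,xv)\T\Big).
\end{equation}
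So Theorem \ref{main} gives the generating function of $P_n(a,b)$ for all $a$ and $b$, while Theorem \ref{FLthm} belongs to the degenerate case $\alpha=0$.

One may ask for a finite expression in classical special functions in place of these series. A power series in $t$ is \emph{differentially algebraic} if it satisfies a nontrivial polynomial relation with $t$ and finitely many of its derivatives. Otherwise it is \emph{differentially transcendental}. Every rational expression in solutions of linear differential equations with polynomial coefficients, such as the one in Theorem \ref{FLthm}, is differentially algebraic. Let $G=\diag(\sqrt\alpha,\sqrt\beta)$, and let $\|X\|$ denote the Euclidean operator norm of $G^{-1}XG$.

\begin{thm}\label{trans}
Suppose that $\alpha\beta\ne0$, that $B$ is invertible and that $\|M\|<1/\sqrt2$. Put $\Delta=\diag(1-M_{11},1-M_{22})^{-1}$. Let $p$ be a row vector and $q$ a column vector such that
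\begin{equation}\label{nondeg}
pB^{-1}\Delta C^{-1}M^Nq\ne0\quad\text{for infinitely many }N\ge1.
\end{equation}
Then $pF(t)q$ is differentially transcendental.
\end{thm}

A conjugate of Boole's map has appeared in this subject before. Elizalde and Noy \cite{EN2} found a functional equation involving $x\mapsto x/(1+x^2)$ for the ordinary generating function of the clusters of $1423$. Beaton, Conway and Guttmann \cite{BCG} solved it by iteration and proved that the solution is not D-finite. Di Vizio, Fernandes and Mishna \cite{DFM} proved differential transcendence for solutions of such equations. That property does not pass from ordinary to exponential generating functions, and our proof of Theorem \ref{trans} uses almost periodic functions instead.

As a first specialization, we count the indices $i$ for which $\pi_i$ lies between $\pi_{i+1}$ and $\pi_{i+2}$. Let
\[
L_n(x)=\sum_{\pi\in\Sym_n}x^{\nu_{213}(\pi)+\nu_{231}(\pi)}.
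\]
Put $\varphi_0(t)=t$ and, using the paths for $\alpha\beta=1$,
\[
\varphi_m(t)=\sum_{\Lambda_m}\frac{e^{\lambda_mt}-1}{\lambda_m}
\prod_{j=1}^m\frac{\lambda_j\big((\lambda_j-1)e^{-t/\lambda_j}+\lambda_j+1\big)}{\lambda_j^2+1}.
\]

\begin{thm}\label{med}
For $x\ne1$ we have
\begin{equation}\label{med1}
\sum_{n\ge2}L_n(x)\frac{t^n}{n!}
=\sum_{m\ge1}\frac{1}{(x-1)^{m+1}}\sum_{j=0}^m\binom mj(-2)^{m-j}\varphi_j\big((x-1)t\big).
\end{equation}
For $|x+1|>2$ and $n\ge2$ we have
\begin{equation}\label{med2}
\frac{L_n(x)}{(x-1)^n}=\sum_{m\ge1}\frac{\varphi_m^{(n)}(0)}{(x+1)^{m+1}}.
\end{equation}
The series \eqref{med1} is differentially transcendental whenever $|x+1|>2\sqrt2$, in particular for every integer $x\ge2$.
\end{thm}

At $x=0$, formula \eqref{med1} counts the permutations avoiding $213$ and $231$. Those avoiding $132$ and $213$ are counted by \eqref{main1} with $c_{132}=c_{213}=0$ and all other weights equal to $1$. Both sets of weights lie outside the region of Theorem \ref{trans}, and we do not decide whether these two particular series are differentially algebraic.

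Fu and Li also found the distribution of the two kinds of peaks over alternating permutations $\pi_1>\pi_2<\pi_3>\cdots$. We can now include the valleys. Let $T_n(x,y)$ be the sum of $x^{\nu_{132}(\pi)}y^{\nu_{312}(\pi)}$ over the alternating permutations in $\Sym_n$. Since $n$ fixes the numbers of peaks and valleys, this polynomial records all four patterns.

\begin{thm}\label{alt}
For $|x|,|y|<1$ we have
\[
\sum_{n\ge0}T_n(x,y)\frac{t^n}{n!}=1+(1-x)\sum_{m\ge1}(1,1)\,\Phi_m(t)\,(0,1)\T,
\]
where $\alpha=1-y$, $\beta=1-x$ and $M=\diag(y,x)$. This series is differentially transcendental if $0<|x|<1/\sqrt2$ and $|y|<1/\sqrt2$.
\end{thm}

Finally, we determine exactly how far formulas like that of Theorem \ref{FLthm} can reach. For $\Sigma\subseteq\Sym_3$, regard the $c_\sigma$ with $\sigma\in\Sigma$ as indeterminates, let $\mathbb F$ be the field they generate over $\CC$, and put
\[
H_{\Sigma,n}=\sum_{\pi\in\Sym_n}\prod_{\sigma\in\Sigma}c_\sigma^{\nu_\sigma(\pi)},\qquad
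H_\Sigma(t)=\sum_{n\ge0}H_{\Sigma,n}\frac{t^n}{n!}.
\]
A context-free grammar amounts to a derivation $D$ of a ring of Laurent polynomials in finitely many variables over $\mathbb F$. We say that it \emph{generates} a sequence if, for some Laurent polynomial $u$, a fixed substitution of elements of $\mathbb F$ for the variables is defined on all $D^n(u)$ and turns $D^n(u)$ into the $n$-th term for all large $n$.

\begin{thm}\label{dich}
The series $H_\Sigma(t)$ is differentially algebraic over $\mathbb F$ if and only if $\Sigma$ is disjoint from $\{132,231\}$ or from $\{213,312\}$. If $\Sigma$ meets both sets, then no context-free grammar generates the polynomials $H_{\Sigma,n}$.
\end{thm}

Section \ref{sec2} reduces the enumeration to a linear equation for a pair of series. In Section \ref{sec3} we solve this equation, prove Theorem \ref{main}, and recover Theorem \ref{FLthm} from the case $\alpha=0$. Section \ref{sec4} contains the proof of Theorem \ref{trans}. Theorems \ref{med}, \ref{alt} and \ref{dich} are proved in Section \ref{sec5}.

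\section{Volume polynomials}\label{sec2}

We start from the continuous model of \cite{EKP}, used with weights as in \cite{Kle}. For $t>0$, the points of $[0,t]^n$ whose coordinates have relative order $\pi$ form a set of volume $t^n/n!$. Fix a column vector $q=(q_1,q_2)\T$, and give such a point the weight $q_j\wt(\pi)$, where $j$ is the type of the first step of $\pi$.

For $0<l<h<t$ and $n\ge2$, let $f_n(l,h)$ be the integral of the weight of $(x_1,\dots,x_{n-2},l,h)$ over $[0,t]^{n-2}$. Define $g_n(l,h)$ in the same way from $(x_1,\dots,x_{n-2},h,l)$. Then $f_2=q_1$ and $g_2=q_2$. The third coordinate from the end lies below $l$, between $l$ and $h$, or above $h$. Therefore
\begin{align*}
f_{n+1}(l,h)&=c_{123}\int_0^lf_n(\xi,l)\,d\xi+c_{213}\int_l^hg_n(l,\xi)\,d\xi+c_{312}\int_h^tg_n(l,\xi)\,d\xi,\\
g_{n+1}(l,h)&=c_{132}\int_0^lf_n(\xi,h)\,d\xi+c_{231}\int_l^hf_n(\xi,h)\,d\xi+c_{321}\int_h^tg_n(h,\xi)\,d\xi.
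\end{align*}
In particular $f_n$ and $g_n$ are homogeneous polynomials of degree $n-2$ in $l,h,t$, and we may work with formal power series. The \emph{order} of a series is the least total degree of its terms.

We isolate the part of the recurrence that involves $\alpha$ and $\beta$. Given $X=(X_1(s),X_2(s))\T\in\CC[[s,t]]^2$, consider the system
\begin{equation}\label{sys}
f(l,h)=X_1(l)+\alpha\int_l^hg(l,\xi)\,d\xi,\qquad
g(l,h)=X_2(h)+\beta\int_l^hf(\xi,h)\,d\xi.
\end{equation}
Integration raises the order, so iteration yields a unique solution $f,g\in\CC[[l,h,t]]$. Put
\begin{equation}\label{UV}
U(s)=\int_0^sf(\xi,s)\,d\xi,\qquad V(s)=\int_s^tg(s,\xi)\,d\xi,\qquad \cK X=(U,V)\T.
\end{equation}
The operator $\cK$ is linear over $\CC[[t]]$, raises the order by at least one, and depends polynomially on $\alpha$ and $\beta$ in each degree.

\begin{thm}\label{eqn}
The equation
\begin{equation}\label{Y}
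Y=\cK(q+AY)
\end{equation}
has a unique solution $Y\in\CC[[s,t]]^2$, and $F(t)q=\int_0^tY(s)\,ds$.
\end{thm}

\begin{proof}
Uniqueness holds because $\cK$ raises the order. Let $f=\sum_nf_n$ and $g=\sum_ng_n$, define $U$ and $V$ by the integrals in \eqref{UV}, and put $Y=(U,V)\T$. Sum the recurrences over $n$, and substitute $c_{213}=c_{312}+\alpha$ and $c_{231}=c_{132}+\beta$. We obtain \eqref{sys} with
\[
X_1=q_1+c_{123}U+c_{312}V,\qquad X_2=q_2+c_{132}U+c_{321}V.
\]
Thus $X=q+AY$ and $Y=\cK X$, which is \eqref{Y}. The terms of degree $n$ in $\int_0^tU$ and $\int_0^tV$ are the weighted volumes of the points of $[0,t]^n$ ending with an ascent and with a descent, respectively. These are the two entries of $F_nq\,t^n/n!$.
\end{proof}

Let $\cS=I+C\cK$. Setting $(l,h)=(s,t)$ in the first equation of \eqref{sys} and $(l,h)=(0,s)$ in the second gives
\begin{equation}\label{Sop}
\cS X=(X_1+\alpha V,\ X_2+\beta U)\T=\big(f(s,t),\ g(0,s)\big)\T.
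\end{equation}
So $\cS$ carries the values of $f$ and $g$ on the diagonal of the triangle $0\le l\le h\le t$ to their values on its other two sides.

\section{Connection to Boole's map}\label{sec3}

Boole's map enters through the action of $\cS$ on exponentials.

\begin{thm}\label{split}
Let $\alpha\beta\ne0$ and $\kappa^2+4\alpha\beta\ne0$, and let $\lambda,\mu$ be the two solutions of $\lambda-\alpha\beta/\lambda=\kappa$. For every $\eta\in\CC[[t]]^2$ we have
\[
\cS(e^{\kappa s}\eta)=e^{\lambda s}S(\lambda)\eta+e^{\mu s}S(\mu)\eta.
\]
\end{thm}

\begin{proof}
We have $\lambda+\mu=\kappa$, $\lambda\mu=-\alpha\beta$ and $\lambda\ne\mu$. The system \eqref{sys} is equivalent to
\[
\partial_hf=\alpha g,\qquad \partial_lg=-\beta f,\qquad f(s,s)=X_1(s),\qquad g(s,s)=X_2(s).
\]
For any $k_1,k_2\in\CC[[t]]$, the two differential equations are satisfied by
\[
f=k_1e^{\lambda l+\mu h}+k_2e^{\mu l+\lambda h},\qquad
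g=\frac{\mu k_1}{\alpha}e^{\lambda l+\mu h}+\frac{\lambda k_2}{\alpha}e^{\mu l+\lambda h}.
\]
For $X=e^{\kappa s}\eta$, the conditions on the diagonal read $k_1+k_2=\eta_1$ and $\mu k_1+\lambda k_2=\alpha\eta_2$. They hold for
\[
k_1=\frac{\lambda\eta_1-\alpha\eta_2}{\lambda-\mu},\qquad k_2=\frac{\mu\eta_1-\alpha\eta_2}{\mu-\lambda}.
\]
By \eqref{Sop}, the coefficient of $e^{\lambda s}$ in $\cS X$ is
\[
\begin{pmatrix}k_1e^{\mu t}\\ \lambda k_2/\alpha\end{pmatrix}
=\frac1{\lambda-\mu}\begin{pmatrix}e^{\mu t}(\lambda\eta_1-\alpha\eta_2)\\ \beta\eta_1+\lambda\eta_2\end{pmatrix}.
\]
Since $\mu=-\alpha\beta/\lambda$, this is $S(\lambda)\eta$. The coefficient of $e^{\mu s}$ follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every entry $\kappa$ of a lazy path is a real multiple of $\sqrt{\alpha\beta}$. Hence $\kappa^2+4\alpha\beta\ne0$, and Theorem \ref{split} applies to it.

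(i) Iterating \eqref{Y} gives $Y=\sum_{m\ge1}(\cK A)^{m-1}\cK q$. The $m$-th term has order at least $m$, and its coefficients are polynomials in the weights. Since $\cK=C^{-1}(\cS-I)$, Theorem \ref{split} gives
\[
\cK(e^{\kappa s}\eta)=e^{\lambda s}C^{-1}S(\lambda)\eta+e^{\mu s}C^{-1}S(\mu)\eta-e^{\kappa s}C^{-1}\eta.
\]
The three terms correspond to the three ways of extending a lazy path that ends at $\kappa$. Starting from $q=e^{0\cdot s}q$, we find by induction that
\[
(\cK A)^{m-1}\cK q=\sum_{\Lambda_m^*}e^{\lambda_ms}K_mA\cdots AK_1q.
\]
Now integrate over $s$ from $0$ to $t$ and apply Theorem \ref{eqn}. As $q$ is arbitrary, (i) follows.

(ii) Multiplying \eqref{Y} by $C=B-A$ gives $(B-A)Y=(\cS-I)(q+AY)$, that is, $q+BY=\cS(q+AY)$. Thus $W=q+BY$ satisfies
\[
W=\cS(I-M)q+\cS MW.
\]
Consider the finite-dimensional space of pairs of series modulo terms of degree greater than $n$. On it, $\cS M=M+C\cK M$ is block triangular with respect to the degree, so it has the same eigenvalues as $M$. Its powers therefore tend to $0$, and coefficientwise
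\[
W=\sum_{m\ge1}(\cS M)^{m-1}\cS(I-M)q
=\sum_{m\ge1}\sum_{\Lambda_m}e^{\lambda_ms}S(\lambda_m)M\cdots MS(\lambda_1)(I-M)q.
\]
Integrating $Y=B^{-1}(W-q)$ yields \eqref{main2}.
\end{proof}

\begin{example}
Let $\gamma^2=\alpha\beta$. The lazy paths of length one are $0$ and $\pm\gamma$, and the first term of \eqref{main1} is
\[
\frac{\cosh\gamma t-1}{\gamma^2}\,I+\frac{\sinh\gamma t-\gamma t}{\gamma^3}\,C.
\]
When $A=0$ this is all of $F(t)$. It counts the two permutations of each length $n\ge2$ that have only the patterns $213$ and $231$, such as $34251$ and $32415$.
\end{example}

We next examine \eqref{Y} when $\alpha=0$. Write $Y=(U,V)\T$ and $X=q+AY$. Then \eqref{sys} gives $f(l,h)=X_1(l)$ and $g(l,h)=X_2(h)+\beta(U(h)-U(l))$. Differentiating \eqref{UV} in $s$, we get
\[
U'=X_1,\qquad V'=-X_2-\beta(t-s)X_1,\qquad U(0)=V(t)=0.
\]
Hence $Z(r)=Y(t-r)$ satisfies $Z_2(0)=Z_1(t)=0$ and
\begin{equation}\label{ode}
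\frac{dZ}{dr}=\begin{pmatrix}-1&0\\ \beta r&1\end{pmatrix}(q+AZ).
\end{equation}
The coefficients of this system do not involve $t$. Let $Z^0$ be its solution with $Z^0(0)=0$. Let $Z^1$ be the solution of the homogeneous system with $Z^1(0)=(1,0)\T$, and write $\omega=Z^1_1$. The boundary conditions force $Z=Z^0-\big(Z^0_1(t)/\omega(t)\big)Z^1$, so that
\begin{equation}\label{alpha0}
F(t)q=\int_0^tZ^0(r)\,dr-\frac{Z_1^0(t)}{\omega(t)}\int_0^tZ^1(r)\,dr\qquad(\alpha=0).
\end{equation}

\begin{proof}[Proof of \eqref{PF} and of Theorem \ref{FLthm}]
We have $P_0=z$ and $P_1=zw$. Let $n\ge2$, and let $\chi$ and $\chi'$ be the indicators that the first and the last step of $\pi$ are ascents. Then $ep_1=\nu_{132}+1-\chi$ and $ep_2=\nu_{231}$. In the word $0\pi_1\cdots\pi_n$, classify each descent by the step before it, and each ascent by the step after it, if any. This shows that there are $ep_1+ep_2+\nu_{321}$ descents and $ep_1+ep_2+\nu_{123}+\chi+\chi'$ ascents. The total is $n$, so the exponent of $w$ in \eqref{defP} is $\nu_{123}+\chi+\chi'$. This proves \eqref{PF}.

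Now let $a=b=1$, so that $\alpha=0$ and $\beta=-\delta^2$. The vector $q=(w,xv)\T$ is the first column of $A$. Hence $Z+(1,0)\T$ solves the homogeneous form of \eqref{ode}, and by the boundary conditions it equals $Z^1/\omega(t)$. Since $(w,1)$ is the first row of $A$,
\[
1+wt+(w,1)F(t)q=1+\int_0^tX_1(s)\,ds=1+U(t)=1+Z_1(0)=\frac1{\omega(t)}.
\]
Eliminating $Z^1_2$ from the homogeneous system gives
\[
\omega''+(w-y+\delta^2t)\,\omega'+(xv-yw)\,\omega=0,\qquad \omega(0)=1,\quad\omega'(0)=-w.
\]
Consequently $\Omega=\omega\,e^{(w-y)t/2+\delta^2t^2/4}$ has the initial values stated in Theorem \ref{FLthm}, and
\[
\frac{d^2\Omega}{d\zeta^2}+\Big(\frac{zu-yw}{\delta^2}+\frac12-\frac{\zeta^2}{4}\Big)\Omega=0.
\]
This is Weber's equation, and the two parabolic cylinder functions in Theorem \ref{FLthm} form a basis of its solutions.
\end{proof}

\section{Connection to almost periodic functions}\label{sec4}

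To prove Theorem \ref{trans}, we show that the sum in \eqref{main2} is almost periodic and has too many independent frequencies to satisfy an algebraic differential equation.

An \emph{exponential sum} is a finite linear combination of functions $e^{\theta\tau}$ with $\theta\in\RR$. For $\varepsilon>0$, let $\cA_\varepsilon$ be the set of uniform limits of exponential sums on the strip $|\operatorname{Re}\tau|<\varepsilon$. The Fourier coefficients of $\psi\in\cA_\varepsilon$ are
\[
\widehat\psi(\theta)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\psi(i\xi)e^{-i\theta\xi}\,d\xi.
\]
They are continuous under uniform limits, and they determine $\psi$ by Bohr's uniqueness theorem \cite{Bes}. The \emph{spectrum} of $\psi$ is the set of $\theta$ with $\widehat\psi(\theta)\ne0$.

The first lemma is a form of a classical principle, due to Ostrowski \cite{Ost} for Dirichlet series and to Cartwright \cite{Car} for almost periodic solutions of autonomous systems. We include a proof of the version we need.

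\begin{lem}\label{rank}
If $\psi\in\cA_\varepsilon$ is differentially algebraic, then its spectrum spans a finite-dimensional vector space over $\QQ$.
\end{lem}

\begin{proof}
We may assume that $\psi$ is not constant. The field $\CC(\psi,\psi',\dots)$ has finite transcendence degree over $\CC$. So $Q(\psi,\dots,\psi^{(k)})=0$ for some nonzero $Q\in\CC[y_0,\dots,y_k]$ with $k\ge1$. Choose $k$ minimal, and then the degree of $Q$ in $y_k$ minimal. Then there is a point $\tau_0$ of the strip at which $(\partial Q/\partial y_k)(\psi,\dots,\psi^{(k)})\ne0$.

Let $\ell\colon\RR\to\RR$ be $\QQ$-linear. The substitution $e^{\theta\tau}\mapsto e^{i\ell(\theta)}e^{\theta\tau}$ is an automorphism of the ring of exponential sums that commutes with $d/d\tau$. By Kronecker's approximation theorem it preserves the supremum norm on each vertical line. It therefore extends to an isometry $\psi\mapsto\psi^\ell$ of $\cA_\varepsilon$, which multiplies $\widehat\psi(\theta)$ by $e^{i\ell(\theta)}$. If exponential sums $\psi_j$ tend to $\psi$, then $Q(\psi_j,\dots,\psi_j^{(k)})\to0$ uniformly on narrower strips, by Cauchy's estimates. Applying the substitution, we see that $\psi^\ell$ also satisfies the equation $Q=0$.

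Suppose that the spectrum contains $\QQ$-independent numbers $\theta_1,\dots,\theta_{2k+1}$. Choose $\QQ$-linear maps $\ell_j$ with $\ell_j(\theta_j)=1$ and $\ell_j(\theta_{j'})=0$ for $j'\ne j$. For $\eta\in\RR^{2k+1}$, let $\psi_\eta=\psi^\ell$ with $\ell=\sum_j\eta_j\ell_j$. The approximation by exponential sums is uniform in $\eta$, so each derivative of $\psi_\eta$ at $\tau_0$ is continuous in $\eta$.

By the implicit function theorem, near $(\psi(\tau_0),\dots,\psi^{(k)}(\tau_0))$ the equation $Q=0$ expresses $y_k$ as an analytic function of $y_0,\dots,y_{k-1}$. Thus, for $\eta$ in a small open ball about $0$, the function $\psi_\eta$ is determined by
\[
\big(\psi_\eta(\tau_0),\dots,\psi_\eta^{(k-1)}(\tau_0)\big)\in\CC^k.
\]
The functions $\psi_\eta$ in such a ball are distinct, since their Fourier coefficients at $\theta_j$ are $e^{i\eta_j}\widehat\psi(\theta_j)$. We have obtained a continuous injection of an open ball of $\RR^{2k+1}$ into $\RR^{2k}$. This contradicts invariance of domain.
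\end{proof}

From now on $(\rho_1,\dots,\rho_m)$ denotes a path for $\alpha\beta=1$, so that $\rho_j-1/\rho_j=\rho_{j-1}$ and $\rho_0=0$. Modulo $2$ this recurrence defines Wiedemann's tower of finite fields \cite{Wie}, and the next lemma lifts his result.

\begin{lem}\label{fields}
There are subfields $\KK_1\subset\KK_2\subset\cdots$ of $\RR$ such that every path satisfies $\rho_m\in\KK_m$ for $m\ge1$, and $\rho_m\notin\KK_{m-1}$ for $m\ge2$.
\end{lem}

\begin{proof}
Embed the real algebraic numbers in an algebraic closure of $\QQ_2$. Let $\mathbb U_m$ be the unramified extension of $\QQ_2$ of degree $2^{m-1}$, and let $\KK_m$ be its preimage. We show by induction that $\rho_m$ is a unit of $\mathbb U_m$ whose residue $a$ satisfies $\Tr a=\Tr a^{-1}=1$. Here $\Tr$ is the trace from the residue field of $\mathbb U_m$ to the field with two elements. The claim is clear for $\rho_1=\pm1$.

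The number $\rho_{m+1}$ is a root of $X^2-\rho_mX-1$, which reduces to $X^2+aX+1$. Replacing $X$ by $aX$ and dividing by $a^2$ gives $X^2+X+a^{-2}$. This is irreducible, because $\Tr a^{-2}=\Tr a^{-1}=1$. Hence $\rho_{m+1}$ is a unit that generates $\mathbb U_{m+1}$ over $\mathbb U_m$, and in particular $\rho_{m+1}\notin\KK_m$. Its residue and the inverse of its residue are the two roots of $X^2+aX+1$. Both have relative trace $a$, and hence absolute trace $1$.
\end{proof}

\begin{lem}\label{est}
Every path satisfies $|\rho_m|+\sum_{j=1}^m|\rho_j|^{-1}\le2m$. Moreover, summing over all paths of length $m$,
\[
\sum\ \prod_{j=1}^m\frac{|\rho_j|}{\sqrt{\rho_j^2+1}}\le2^{m/2}.
\]
\end{lem}

\begin{proof}
Since $|\rho_{j-1}|=\big||\rho_j|-|\rho_j|^{-1}\big|$, we have
\[
|\rho_j|+|\rho_j|^{-1}-|\rho_{j-1}|=2\min(|\rho_j|,|\rho_j|^{-1})\le2.
\]
Summing over $j$ gives the first claim. For fixed $\rho_{j-1}$, the two values of $\rho_j$ have the form $\rho$ and $-1/\rho$. The squares of the two corresponding factors add up to $1$, so the factors add up to at most $\sqrt2$. The second claim follows by induction.
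\end{proof}

\begin{proof}[Proof of Theorem \ref{trans}]
Put $\gamma=\sqrt\alpha\sqrt\beta$, $\tau=\gamma t$ and $\lambda_j=\gamma\rho_j$. Let $\Pi_1=\diag(1,0)$ and $\Pi_2=\diag(0,1)$, and let $R(\lambda)$ be the value of $S(\lambda)$ at $t=0$. For $\lambda=\gamma\rho$ we have
\begin{equation}\label{SR}
S(\lambda)=(e^{-\tau/\rho}\Pi_1+\Pi_2)R(\lambda),\qquad
G^{-1}R(\lambda)G=\frac{\rho}{\rho^2+1}\begin{pmatrix}\rho&-1\\1&\rho\end{pmatrix}.
\end{equation}
Thus $\|R(\lambda)\|=|\rho|/\sqrt{\rho^2+1}$. On the strip $|\operatorname{Re}\tau|<\varepsilon$ we have $\|S(\lambda)\|\le e^{\varepsilon/|\rho|}\|R(\lambda)\|$ and $|E(\lambda)|\le2e^{\varepsilon|\rho|}/|\gamma\rho|$. Lemma \ref{est} now gives
\begin{equation}\label{bound}
\|\Phi_m\|\le\frac{4m}{|\gamma|}\,e^{2m\varepsilon}\,2^{m/2}\,\|M\|^{m-1}.
\end{equation}
Choose $\varepsilon$ with $\sqrt2\,e^{2\varepsilon}\|M\|<1$. Then
\[
\psi=\sum_{m\ge1}pB^{-1}\Phi_m(I-M)q
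\]
belongs to $\cA_\varepsilon$ as a function of $\tau$. By \eqref{main2} its Taylor series is $p(F(t)+tB^{-1})q$. So $\psi(0)=0$, and it suffices to prove that $\psi$ is differentially transcendental.

We first sort the frequencies by the fields of Lemma \ref{fields}. Expand a summand of $\Phi_m$ by choosing the projection $\Pi_{i_j}$ in \eqref{SR} for each factor $S(\lambda_j)$. In $E(\lambda_m)$, choose $e^{\rho_m\tau}/\lambda_m$ and set $i_{m+1}=1$, or choose $-1/\lambda_m$ and set $i_{m+1}=2$. Since $-1/\rho_j=\rho_{j-1}-\rho_j$, the resulting term is a constant matrix times $e^{\theta\tau}$, where
\[
\theta=\sum_{j=1}^m(2-i_j)(\rho_{j-1}-\rho_j)+(2-i_{m+1})\rho_m=\sum_{j=1}^m(i_j-i_{j+1})\rho_j\in\KK_m.
\]
Fix $N\ge1$, and let $\Phi_{m,N}$ be the sum of the terms with $\theta\in\KK_N$. For $m\le N$ we have $\Phi_{m,N}=\Phi_m$. Let $m>N$. Applying Lemma \ref{fields} to the largest $j$ with $i_j\ne i_{j+1}$, we see that $\theta\in\KK_N$ if and only if $i_{N+1}=\cdots=i_{m+1}$. Hence
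\begin{equation}\label{PhimN}
\Phi_{m,N}=\sum_{\Lambda_m}\frac{e^{\rho_N\tau}\Theta_1-\Theta_2}{\lambda_m}\,MS(\lambda_N)\cdots MS(\lambda_1),
\end{equation}
where $\Theta_i=\Pi_iR(\lambda_m)\,M\Pi_iR(\lambda_{m-1})\cdots M\Pi_iR(\lambda_{N+1})$. As $\|\Pi_i\|=1$, the bound \eqref{bound} also holds for $\Phi_{m,N}$. Therefore
\[
\psi_N=\sum_{m\ge1}pB^{-1}\Phi_{m,N}(I-M)q
\]
lies in $\cA_\varepsilon$. Its Fourier coefficients agree with those of $\psi$ on $\KK_N$ and vanish elsewhere.

Next we compute $\psi_N(0)$. If $\lambda$ and $\mu$ are the two possible next entries of a path, then
\[
R(\lambda)=\frac1{\lambda-\mu}\begin{pmatrix}\lambda&-\alpha\\ \beta&\lambda\end{pmatrix},\qquad
R(\lambda)+R(\mu)=I,\qquad
\frac{R(\lambda)}\lambda+\frac{R(\mu)}\mu=(\Pi_2-\Pi_1)C^{-1}.
\]
Set $t=0$ in \eqref{PhimN} and sum over $\lambda_m,\lambda_{m-1},\dots,\lambda_1$ in this order. We get
\[
\Phi_{m,N}(0)=-\sum_{i=1}^2\Pi_iC^{-1}(M\Pi_i)^{m-N-1}M^N\qquad(m>N),
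\]
whereas $\Phi_m(0)=0$ for all $m$. Summing the geometric series gives
\[
\psi_N(0)=-pB^{-1}\sum_{i=1}^2\Pi_iC^{-1}(I-M\Pi_i)^{-1}(I-M)\,M^Nq.
\]
The second row of $(I-M\Pi_1)^{-1}$ is $\big(M_{21}/(1-M_{11}),\,1\big)$, and its product with $I-M$ is $\big(0,\,\det(I-M)/(1-M_{11})\big)$. Since $C^{-1}$ is antidiagonal, this proves
\[
\Pi_iC^{-1}(I-M\Pi_i)^{-1}(I-M)=\frac{\det(I-M)}{1-M_{ii}}\,\Pi_iC^{-1}
\]
for $i=1$. The case $i=2$ is symmetric. Hence
\begin{equation}\label{value}
\psi_N(0)=-\det(I-M)\;pB^{-1}\Delta C^{-1}M^Nq,
\end{equation}
and $\det(I-M)\ne0$ because $\|M\|<1$.

Suppose that $\psi$ is differentially algebraic. Its spectrum lies in $\bigcup_m\KK_m$, so by Lemma \ref{rank} it lies in $\KK_N$ for all large $N$. For these $N$ the uniqueness theorem gives $\psi_N=\psi$, and so $\psi_N(0)=0$. By \eqref{value}, this contradicts \eqref{nondeg}.
\end{proof}

\section{Specializations}\label{sec5}

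Let $\one=(1,1)\T$. The generating function of all permutations by weight is $1+t+\one\T F(t)\one$.

\begin{proof}[Proof of Theorem \ref{med}]
Take $c_{213}=c_{231}=x$ and all other weights equal to $1$. Then $A=\one\one\T$ and $\alpha=\beta=\gamma$, where $\gamma=x-1$. Since $A$ has rank one,
\[
\one\T K_mA\cdots AK_1\one=\prod_{j=1}^m\one\T K_j\one.
\]
We have $\one\T C^{-1}=\gamma^{-1}\one\T$ and
\[
\one\T S(\gamma\rho)\one=\frac{\rho\big((\rho-1)e^{-\gamma t/\rho}+\rho+1\big)}{\rho^2+1},\qquad
E(\gamma\rho)=\frac{e^{\rho\gamma t}-1}{\gamma\rho}.
\]
A repeated entry of a lazy path contributes the factor $-2/\gamma$. Deleting the repeated entries maps exactly $\binom mj$ lazy paths of length $m$ to each path of length $j$. So \eqref{main1} becomes \eqref{med1}.

Let $|x+1|>2$. Then $B$ is invertible, $\one\T B^{-1}=\one\T/(x+1)$, and $M=\one\one\T/(x+1)$ has norm and spectral radius $2/|x+1|<1$. Also $(I-M)\one=\gamma\one/(x+1)$. Thus \eqref{main2} reads
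\[
\one\T F(t)\one=-\frac{2t}{x+1}+\sum_{m\ge1}\frac{\varphi_m(\gamma t)}{(x+1)^{m+1}},
\]
which gives \eqref{med2}. If $|x+1|>2\sqrt2$, then $\|M\|<1/\sqrt2$. The vector $\one$ is an eigenvector, with nonzero eigenvalue, of each of $B$, $\Delta$, $C$ and $M$. So \eqref{nondeg} holds for $p=\one\T$ and $q=\one$, and Theorem \ref{trans} applies.
\end{proof}

For instance, $\varphi_1(t)=2(e^t-1)$, and $\varphi_2^{(n)}(0)=4,8,14,24,40$ for $n=1,\dots,5$. As $L_3(x)=2x+4$, the case $n=3$ of \eqref{med2} begins
\[
\frac{2x+4}{(x-1)^3}=\frac{2}{(x+1)^2}+\frac{14}{(x+1)^3}+\cdots.
\]

\begin{proof}[Proof of Theorem \ref{alt}]
Take $c_{123}=c_{321}=0$, $c_{213}=c_{231}=1$, $c_{132}=x$ and $c_{312}=y$. The required series is $1+t+pF(t)q$ with $p=(1,1)$ and $q=(0,1)\T$. Here $M=\diag(y,x)$, $pB^{-1}=p$ and $(I-M)q=(1-x)q$, so the formula follows from \eqref{main2}. Moreover $\|M\|=\max(|x|,|y|)$ and
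\[
pB^{-1}\Delta C^{-1}M^Nq=\frac{x^N}{(1-x)(1-y)}.
\]
The last assertion now follows from Theorem \ref{trans}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}]
Give weight $1$ to the patterns outside $\Sigma$. Suppose first that $\Sigma$ misses one of the two sets. Complementation exchanges peak and valley patterns, so we may assume that $\Sigma$ misses $\{213,312\}$. Then $\alpha=0$, and the derivation of \eqref{alpha0} is valid over $\mathbb F$. The entries of $Z^0$ and $Z^1$, and their integrals, satisfy linear differential equations with polynomial coefficients. Differentially algebraic series are closed under the field operations, so $H_\Sigma$ is differentially algebraic.

Now suppose that $\Sigma$ meets both sets and that $H_\Sigma$ is differentially algebraic. Clear denominators in its equation. To replace an indeterminate $c_\sigma$ by a complex number $c$, first divide the equation by the largest power of $c_\sigma-c$ that divides it. The substitution then leaves a nontrivial equation. Repeating this, we see that every numerical specialization of $H_\Sigma$ is differentially algebraic.

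After reversing permutations if necessary, $\Sigma$ contains $\{213,231\}$ or $\{132,213\}$. In the first case, Theorem \ref{med} with $x=2$ gives a contradiction. In the second case, take $c_{132}=0$, $c_{213}=5$ and all other weights equal to $1$. Then $\alpha=4$, $\beta=1$ and
\[
M=\begin{pmatrix}0&1\\ 1/4&-1/4\end{pmatrix},\qquad
G^{-1}MG=\begin{pmatrix}0&1/2\\ 1/2&-1/4\end{pmatrix},\qquad
\|M\|=\frac{1+\sqrt{17}}8<\frac1{\sqrt2}.
\]
The matrix $M$ is invertible and $M\one=(1,0)\T$, so $M^N\one$ and $M^{N+1}\one$ span $\CC^2$ for every $N$. The nonzero row vector $\one\T B^{-1}\Delta C^{-1}$ cannot annihilate both. Thus \eqref{nondeg} holds, and Theorem \ref{trans} again gives a contradiction.

Finally, suppose that a grammar in $k$ variables generates the $H_{\Sigma,n}$ from $u$ by a substitution $\operatorname{ev}$. The $k+1$ elements $u,D(u),\dots,D^k(u)$ are algebraically dependent over $\mathbb F$. By the Leibniz rule, the map
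\[
v\longmapsto\sum_{n\ge0}\operatorname{ev}\big(D^n(v)\big)\frac{t^n}{n!}
\]
is an $\mathbb F$-algebra homomorphism on $\mathbb F[u,D(u),D^2(u),\dots]$, and it carries $D$ to $d/dt$. Hence the image of $u$ is differentially algebraic. It differs from $H_\Sigma$ by a polynomial, so $H_\Sigma$ is differentially algebraic too, and $\Sigma$ cannot meet both sets.
\end{proof}

\end{document}
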